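# False alarms of the von Mises periodogram: how bad can the sampling be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed formulae for the false alarm probability of the von Mises periodogram assume that the observations cover all phases uniformly. This paper asks how far they can be exceeded when the times and weights are arbitrary. The noise is white and Gaussian, with known variances. We admit the templates whose amplitude variance is inflated by the base model at most $\kappa$ times ($\kappa=1$ if the baseline is known).

For a fixed shape parameter $\nu$, the standard Rice coefficient can be too small by any factor. However, it becomes a limit for all time series of span $T$ if the effective length is replaced by $\sqrt\pi\,T$, apart from the factor $\kappa$ and a small end correction. The constant $\sqrt\pi$ is optimal. The reason is that the function $\exp(\nu\cos\phi)$ solves the modified Helmholtz equation. Pulses that vanish on an interval obey no such limit.

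For a free $\nu\le\nu_{\max}$ we obtain a limit within a factor $O(\sqrt{\ln\nu_{\max}})$ of the uniform-coverage value, at fixed $\kappa$. For $\nu\ge1$ and peak heights $z\geq1$ we also give explicit non-asymptotic limits on the false alarm probability, which involve the sampling only through its span and its smallest weight.

## 1 Introduction

A peak of the Lomb (1976)–Scargle (1982) periodogram is judged by its false alarm probability (hereafter FAP), the chance that noise alone produces a peak as high. Baluev (2008), following Davies (1977), estimated it by the Rice method. The resulting formula depends on the time series only through $W=T_{\rm eff}\Delta f$. Here $\Delta f$ is the width of the frequency band, and $T_{\rm eff}^2$ is $4\pi$ times the weighted variance of the times.

Baluev (2013, hereafter B13) extended this approach to non-linear models, in particular to the von Mises template $\exp(\nu\cos\phi)$. For a fixed $\nu$ he obtained

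$$
{\rm FAP}\approx \sqrt q\,e^{-z}\quad(\text{known frequency}),\qquad
{\rm FAP}\approx qW\sqrt z\,e^{-z}\quad(\text{unknown frequency}),\tag{1}
$$

where $z$ is the peak height and $q\simeq\nu/2$ for large $\nu$. If $\nu$ is scanned up to a large $\nu_{\max}$, the leading term is $W\nu_{\max}(32\pi)^{-1/2}ze^{-z}$.

These formulae assume uniform phase coverage, which fails when the pulses are narrower than the gaps in the folded data. In the three random time series of fig. 3 of B13, the exact coefficients fall below the closed ones. It is not clear that they must. As a narrow pulse crosses a gap, the normalized template jumps from one observation to the next, and its squared speed reaches the order $\nu^2$ instead of $\nu$.

Later work has treated Keplerian signals (Baluev 2015) and correlated noise (Delisle, Hara & Ségransan 2020), and has compared significance measures numerically (Süveges et al. 2015). Rigorous limits for Gaussian fields are also available (Azaïs & Wschebor 2008; Azaïs & Pham 2013). However, they require the covariance of the particular field, including that of its second derivatives, or assume stationarity. We know of no limit for a non-sinusoidal periodogram that holds for every sampling.

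The aim of this paper is to find the worst case. For a fixed $\nu$ and a known baseline, we prove that the coefficient $qW$ in (1) can always be replaced by

$$
q_0W_*,\qquad q_0=\frac\nu2\,\frac{I_1(2\nu)}{I_0(2\nu)},\qquad W_*=\sqrt\pi\left(T\Delta f+\tfrac12\right),\tag{2}
$$

in the sense that the exact Rice coefficient never exceeds this value. Here $T$ is the span of the data and $I_n$ are the modified Bessel functions. The limit is attained, up to the term $\frac12$, by *uniform* coverage concentrated at the two ends of the span. A fitted base model costs the factor $\kappa$ defined below.

In Section 2 we fix the notation. Section 3 treats a fixed $\nu$ and Section 4 a free one. In Section 5 we bound the FAP itself at finite levels. The examples of Section 6 show which parts of (2) cannot be improved.

## 2 Definition of the periodogram and of its coefficients

Consider $N\geq2$ observations at times $t_i$ lying in an interval of length $T$. Their errors are independent and Gaussian, with known variances. The weights $w_i$ are proportional to the inverse variances and sum to one. Put

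$$S=\ln(1/\min_i w_i),$$

so that $S=\ln N$ for equal weights.

The signal $K\exp(\nu\cos\phi)$, with $\phi=\omega t+\lambda$ and $\omega=2\pi f$, is fitted together with an arbitrary linear base model. We take $K\ge0$. If both signs are allowed, all limits on the FAP should be doubled. An empty base model means a known baseline. The constant subtracted from the template in B13 has no effect when the base model contains a free constant.

With $r=2\nu$, define

$$
F=\ln\sum_i w_ie^{r\cos\phi_i},\qquad p_i=w_ie^{r\cos\phi_i-F}.
$$

The $p_i$ form a probability distribution, and the normalized template is the unit vector $\psi^0=\{\sqrt{p_i}\}$. Let $P$ be the orthogonal projector that removes the base model from the standardized data. As in section 2 of B13, the periodogram is obtained by maximizing $\max(\eta,0)^2/2$, where under the null hypothesis

$$
\eta=\xi\cdot\psi,\qquad \psi=P\psi^0/\|P\psi^0\|,
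$$

and $\xi$ is a standard normal vector. Thus ${\rm FAP}=\Pr\{\sup\eta>u\}$ with $u=\sqrt{2z}$. We write $\gamma$ for the standard normal density and $Q$ for its upper tail.

The number $k=\|P\psi^0\|^{-2}$ is the factor by which the base model inflates the variance of the estimated amplitude. We call a template *admissible* if $k\le\kappa$, for a chosen $\kappa\geq1$. This restricts the search and assumes nothing about the sampling. For a known baseline $k\equiv1$. For a free constant and uniform coverage,

$$
k=k_*=\frac{I_0(2\nu)}{I_0(2\nu)-I_0^2(\nu)},\qquad q=k_*q_0 .
$$

For example, $k_*\approx1.22$ at $\nu=10$. Since $k_*\to\infty$ as $\nu\to0$, the restriction excludes nearly sinusoidal templates when the mean is fitted.

Let $G=\|d\psi\|^2$ and $G^0=\|d\psi^0\|^2$, regarded as quadratic forms in the increments of the parameters. Differentiation gives

$$
G^0={\rm Var}_p\,[\,d(\nu\cos\phi)\,],\qquad d^2F=4G^0+\mathbb E_p\,d^2(r\cos\phi).\tag{3}
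$$

Projections do not increase lengths, and non-zero vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|^2\le\|a-b\|^2/(\|a\|\|b\|)$. Hence

$$
G\le kG^0,\qquad \|\psi-\psi'\|^2\le\kappa\|\psi^0-\psi'^0\|^2,\tag{4}
$$

the second inequality holding for any two admissible templates.

With $n$ free non-linear parameters, the leading term of the Rice approximation is $A_nz^{(n-1)/2}e^{-z}$ (Azaïs & Delmas 2002), where

$$
A_n=\frac1{2\pi^{(n+1)/2}}\int_{k\le\kappa}\sqrt{\det G}\ \le\ \frac{\kappa^{n/2}}{2\pi^{(n+1)/2}}\int\sqrt{\det G^0}.\tag{5}
$$

The coefficient $A_2$ refers to $(f,\lambda)$ and $A_3$ to $(f,\lambda,\nu)$. They correspond to $WY$ and $WX$ in B13. Neither depends on the origin of time.

## 3 Limiting the significance levels for a fixed shape

### 3.1 Averaging over the phase

An overline will denote the average over $\lambda\in[0,2\pi]$. For $\nu>0$ put

$$
m=\overline F,\qquad b_i=\frac r{4q_0}\,\overline{p_i\cos\phi_i}.
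$$

Both are independent of the origin of time. Averaging (3), and using $\overline{F_{\lambda\lambda}}=0$, we find

$$
\overline{G^0_{\lambda\lambda}}=q_0\sum_i b_i,\qquad
\overline{G^0_{\omega\omega}}=q_0\sum_i b_it_i^2+\frac14 m_{\omega\omega}.\tag{6}
$$

So the large values of $G^0$ in the gaps are largely absorbed by a total derivative. A similar cancellation is known in disordered systems as the statistical tilt symmetry (Schulz et al. 1988). The next lemma shows that the $b_i$ act as a new set of weights.

**Lemma 1.** *For all times, weights and frequencies,*

$$b_i\ge0,\qquad \sum_ib_i\le1,\qquad 0\le m\le4q_0.$$

*Proof.* Fix $\omega$ and introduce the plane vectors $\vartheta=r(\cos\lambda,-\sin\lambda)$ and $e_i=(\cos\omega t_i,\sin\omega t_i)$. Then $r\cos\phi_i=\vartheta\cdot e_i$.

Since $|e_i|=1$, the function $Z=e^F$ satisfies $\Delta Z=Z$ in the $\vartheta$-plane. Equivalently,

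$$
\Delta F+|\nabla F|^2=1.\tag{7}
$$

Average this over the circle of radius $r$, and let primes denote derivatives in $r$. As $\overline{|\nabla F|^2}\ge m'^2$, we get $m''+m'/r+m'^2\le1$.

Therefore $y=e^m$ obeys $(ry')'\le ry$, whereas $(rI_0')'=rI_0$. The Wronskian $r(y'I_0-yI_0')$ is thus non-increasing, and it vanishes at $r=0$. It follows that

$$m'\le I_1(r)/I_0(r)=4q_0/r.$$

Since $m'=\sum_i\overline{p_i\cos\phi_i}$, this proves $\sum b_i\le1$.

Next, write $1/p_i=\sum_j(w_j/w_i)e^{\vartheta\cdot(e_j-e_i)}$. If $\vartheta\cdot e_i>0$, the reflection $\vartheta\mapsto\vartheta-2(\vartheta\cdot e_i)e_i$ adds $2(\vartheta\cdot e_i)(1-e_i\cdot e_j)\ge0$ to each exponent. So it reverses the sign of $\cos\phi_i$ and does not increase $p_i$. This proves $b_i\ge0$.

Finally, Jensen's inequality gives $F\ge r\sum w_i\cos\phi_i$, whence $m\ge0$. It also gives $m\le\ln\overline Z=\ln I_0(r)$. By the convexity of $\ln I_0$, the last quantity is at most $rI_1(r)/I_0(r)=4q_0$. ∎

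### 3.2 Known frequency

**Theorem 1.** *Fix $f$ and $\nu>0$, and scan all phases. If the base model contains a free constant, then for every time series and every $z>0$,*

$$
{\rm FAP}\le\sqrt{\overline k\,q_0}\;e^{-z}.
$$

*For a known baseline, ${\rm FAP}\le Q(u)+\sqrt{q_0}\,e^{-z}$.*

Under uniform coverage with a free constant, $\overline kq_0=q$, and we recover the first formula in (1).

*Proof.* We may assume that $\overline k<\infty$. Then $P\psi^0$, being analytic in $\lambda$, never vanishes. By (4), (6), Lemma 1 and the Cauchy–Schwarz inequality,

$$\overline{G_{\lambda\lambda}^{1/2}}\le(\overline kq_0)^{1/2}.$$

By the Rice formula, the mean number of up-crossings of the level $u$ by $\eta(\lambda)$ is $\overline{G_{\lambda\lambda}^{1/2}}\,e^{-z}$. If $\eta$ exceeds $u$ somewhere, then either an up-crossing occurs or $\eta\ge u$ at all phases. The latter event has probability at most $Q(u)$.

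It is impossible when the base model contains a constant. Indeed, the phase average of the unnormalized template is a constant function, which $P$ removes. Hence an average of $\eta$ with positive weights is zero. ∎

### 3.3 Unknown frequency

**Theorem 2.** *Fix $\nu>0$, and scan the admissible templates in any band of width $\Delta f$.*

*(a) For every time series of span at most $T$,*

$$A_2\le\kappa\,q_0W_*.$$

*(b) Suppose that the weights are equal and the differences $t_i-t_1$, $i\geq2$, are rationally independent. Then, for every $N$,*

$$\limsup_{\Delta f\to\infty}A_2/W\le\kappa q_0.$$

Part (b) says that for generic times, equal weights and a known baseline, the uniform-coverage coefficient is safe in wide bands with the usual $T_{\rm eff}$, however few the data are.

*Proof.* We first control the last term in (6). Place the origin at the middle of the span. Since $G^0_{\omega\omega}\ge0$, equation (6) and Lemma 1 give $m_{\omega\omega}\ge-q_0T^2$ for all real $\omega$. Also $0\le m\le4q_0$. Thus, for every real $h$,

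$$4q_0\ge m(\omega+h)-m(\omega)\ge hm_\omega-\tfrac12q_0T^2h^2 .$$

Maximizing over $h$ yields $|m_\omega|\le\sqrt8\,q_0T$.

Now choose any origin. Let $\beta_i$ be the average of $b_i$ over the band, and put $\Delta\omega=2\pi\Delta f$. Integration of (6) gives

$$
\iint G^0_{\lambda\lambda}\,d\omega\,d\lambda\le2\pi q_0\Delta\omega,\qquad
\iint G^0_{\omega\omega}\,d\omega\,d\lambda\le2\pi q_0\Big(\Delta\omega\sum_i\beta_it_i^2+\sqrt2\,T\Big).
$$

We use $\det G^0\le G^0_{\omega\omega}G^0_{\lambda\lambda}$, the Cauchy–Schwarz inequality and (5) to obtain

$$
A_2\le\kappa q_0\,\Delta f\,\Big(4\pi\sum_i\beta_it_i^2+\frac{2\sqrt2\,T}{\Delta f}\Big)^{1/2}.\tag{8}
$$

With the origin at the middle, $\sum\beta_it_i^2\le T^2/4$. Since $2\sqrt2<\pi$, part (a) follows.

In case (b), $b_i$ is a continuous periodic function of the phase differences $\omega(t_j-t_1)$, which are equidistributed by the Kronecker–Weyl theorem. So $\beta_i$ tends to the mean of $b_i$ over independent uniform phases. By symmetry this mean is the same for all $i$, and by Lemma 1 it is at most $1/N$. Apply (8) with the origin at the mean of the times. ∎

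## 4 Evaluating the worst case for a free shape

### 4.1 A convex potential

From here to the end of Section 5, the origin of time is at the middle of the span. Put

$$\tau_i=2t_i/T,\qquad \alpha=\pi Tf,\qquad \Lambda=\pi T\Delta f,\qquad s=1/r.$$

Then $\phi_i=\alpha\tau_i+\lambda$ with $|\tau_i|\le1$, and $\alpha$ runs over an interval of length $\Lambda$.

We treat $s$ as a temperature, in the spirit of the thermodynamic metric of Weinhold (1975), and define

$$
\Psi(\alpha,\lambda,s)=sF+\alpha^2+\lambda^2.
$$

Direct differentiation gives

$$
d^2(sF)=\frac1s{\rm Var}_p\Big[d\cos\phi-\cos\phi\,\frac{ds}s\Big]+\mathbb E_p\,d^2\cos\phi .
$$

By (3), the first term equals $4sG^0$. The second is at least $-2(d\alpha^2+d\lambda^2)$. Therefore $\Psi$ is convex, and

$$
G^0\le\frac\nu2\,d^2\Psi.\tag{9}
$$

The gradient of $\Psi$ is

$$
\Psi_\alpha=2\alpha-\mathbb E_p\tau\sin\phi,\qquad
\Psi_\lambda=2\lambda-\mathbb E_p\sin\phi,\qquad
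\Psi_s=-\mathcal D,\tag{10}
$$

where $\mathcal D=\sum p_i\ln(p_i/w_i)$ lies in $[0,S]$. The three components thus vary in intervals of lengths $2\Lambda+2$, $4\pi+2$ and $S$, whatever the sampling.

### 4.2 The three-parameter coefficient

**Theorem 3.** *Scan the admissible templates with $0<\nu\le\nu_{\max}$, where $\nu_{\max}\ge1$. For every time series of span at most $T$,*

$$
A_3\le\kappa^{3/2}\,W_*\,\nu_{\max}\sqrt{\frac{S_*}{8\pi}},\qquad
S_*=\min\Big\{S,\ 4\ln(2\nu_{\max})+\frac12\Big\}.
$$

This is $2\kappa^{3/2}\sqrt{S_*}$ times the large-$\nu_{\max}$ coefficient of B13, with $W_*$ in place of $W$. The second choice of $S_*$ depends neither on $N$ nor on the weights.

*Proof.* The gradient of a convex function is injective on the set where the Hessian is non-degenerate. So the integral of the Hessian determinant is at most the area of the gradient image. We combine this with the Cauchy–Schwarz inequality, as Malajovich & Rojas (2004) did to estimate the number of real roots of random sparse polynomials.

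Let $V=\int\sqrt{\det G^0}\,d\alpha\,d\lambda\,d\nu$. Write $D_{\alpha\lambda},D_{\alpha\nu},D_{\lambda\nu}$ for the principal $2\times2$ minors of $G^0$.

*Step 1: the frequency–phase minor.* Fix $\nu$. Increasing $\lambda$ by $2\pi$ translates $(\Psi_\alpha,\Psi_\lambda)$ by $(0,4\pi)$. The images of successive periods overlap in zero area and lie in a strip of width $2\Lambda+2$. Each therefore has area at most $8\pi(\Lambda+1)$. By (9), $\iint D_{\alpha\lambda}\,d\alpha\,d\lambda\le2\pi\nu^2(\Lambda+1)$, and hence

$$
\int\frac{D_{\alpha\lambda}}\nu\,d\alpha\,d\lambda\,d\nu\le\pi\nu_{\max}^2(\Lambda+1).\tag{11}
$$

*Step 2: the limit involving $S$.* We have $\partial\mathcal D/\partial\nu=4\nu G^0_{\nu\nu}$, so

$$\int\nu G^0_{\nu\nu}\,d\alpha\,d\lambda\,d\nu\le\pi\Lambda S/2.$$

Since $\det G^0\le(D_{\alpha\lambda}/\nu)(\nu G^0_{\nu\nu})$, the Cauchy–Schwarz inequality and (11) give

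$$
V^2\le\tfrac12\pi^2\nu_{\max}^2\Lambda(\Lambda+1)\,S.\tag{12}
$$

*Step 3: a weight-free factorization.* Let $H$ be the Hessian of $F$ in the $\vartheta$-plane, and let $\varepsilon={\rm tr}\,H$. The matrix $H$ is the covariance of the vectors $e_i$ under $p$. By (3) and (7),

$$
\varepsilon=G^0_{\lambda\lambda}/\nu^2+G^0_{\nu\nu}=1-|\nabla F|^2,\qquad D_{\lambda\nu}=\nu^2\det H .
$$

Sylvester's determinant identity implies $G^0_{\lambda\lambda}\det G^0\le D_{\alpha\lambda}D_{\lambda\nu}$ and $G^0_{\nu\nu}\det G^0\le D_{\alpha\nu}D_{\lambda\nu}$. Dividing the first by $\nu^2$ and adding the second, we get

$$
\det G^0\le\frac{\nu\det H}\varepsilon\,\Big(\frac{D_{\alpha\lambda}}\nu+\nu D_{\alpha\nu}\Big).\tag{13}
$$

Where $\varepsilon=0$ we have $\det G^0=0$, and we read the quotient as zero.

*Step 4: the first factor of (13).* Put $R=2\nu_{\max}$, fix $\alpha$, and integrate $\det H/\varepsilon$ over the disc $|\vartheta|\le R$.

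- On the part where $\varepsilon\ge R^{-2}$, substitute $v=\nabla F$. The contribution is at most the integral of $(1-|v|^2)^{-1}$ over $|v|^2\le1-R^{-2}$, which equals $2\pi\ln R$.
- On the rest, $\det H/\varepsilon\le\varepsilon/4<1/(4R^2)$. The contribution is at most $\pi/4$.

The area element is $4\nu\,d\nu\,d\lambda$. So the full integral of the first factor is at most $\frac14\pi\Lambda(2\ln R+\frac14)$.

*Step 5: the second factor of (13).* Fix $\lambda$ and use the variables $(\alpha,r)$. For $0\le r\le R$,

$$
d^2(r\cos\phi)=-r\tau^2\cos\phi\,d\alpha^2-2\tau\sin\phi\,d\alpha\,dr\ \ge\ -2R\,d\alpha^2-dr^2/R .
$$

By (3), the Hessian of $F+R\alpha^2+r^2/(2R)$ is therefore at least $4G^0$. The components of its gradient vary in intervals of lengths $2R(\Lambda+1)$ and $3$. Returning to $\nu=r/2$, we obtain

$$\iint D_{\alpha\nu}\,d\alpha\,d\nu\le\tfrac2{16}\cdot6R(\Lambda+1)=\tfrac32\nu_{\max}(\Lambda+1).$$

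Together with (11), this bounds the full integral of the second factor by $4\pi\nu_{\max}^2(\Lambda+1)$.

The Cauchy–Schwarz inequality, applied to (13), now gives (12) with $4\ln R+\frac12$ in place of $S$. The theorem follows from (5) and $\sqrt{\Lambda(\Lambda+1)}\le\sqrt\pi\,W_*$. ∎

## 5 Limits valid at finite levels

Theorems 2 and 3 concern the leading Rice coefficients. To bound the FAP itself, we must avoid the curvature of the template family, which can be large in the gaps. We do this by a change of variables due to Minty (1962).

**Lemma 2.** *Let the parameters $\theta$ range over a box with sides $a_j>0$. Suppose that $\|d\psi^0\|^2\le d^2U$ for a smooth function $U$, and that $\partial_jU$ varies in an interval of length $g_j>0$. Then there is a map $y(\theta)$ into a box with sides $\sqrt{a_jg_j}$ such that*

$$\|\psi^0(\theta)-\psi^0(\theta')\|\le|y(\theta)-y(\theta')|.$$

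*Proof.* Put $c_j=\sqrt{g_j/a_j}$ and $y_j=(c_j\theta_j+\partial_jU/c_j)/2$. Then $y_j$ varies in an interval of length $\sqrt{a_jg_j}$.

Let $\delta=\theta'-\theta$ and $\delta^*=\nabla U(\theta')-\nabla U(\theta)$. Integrating along the segment from $\theta$ to $\theta'$, we get

$$
\|\psi^0(\theta')-\psi^0(\theta)\|^2\le\int_0^1 d^2U(\delta,\delta)\,dv=\sum_j\delta_j\delta^*_j\le\sum_j\frac{(c_j\delta_j+\delta_j^*/c_j)^2}4 .
$$

The last sum is $|y(\theta')-y(\theta)|^2$. ∎

We next need the Wills functional, applied to Gaussian processes by Vitale (1996):

$$\mathcal W(B)=\mathbb E\exp\sup_{b\in B}\big(\xi\cdot b-|b|^2/2\big).$$

For a box with sides $L_j$, direct integration gives $\mathcal W=\prod_j(1+L_j/\sqrt{2\pi})$. Mourtada (2023, theorem 4.1) proved that $\mathcal W(B)\le\mathcal W(B')$ whenever some map from $B$ into $B'$ decreases no Euclidean distance. We combine this with a monotonicity property going back to Ylvisaker (1968) and Tsirelson (1975).

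**Lemma 3.** *Suppose that a set of unit vectors $\psi$ can be mapped into a box with sides $L_j$ without decreasing any distance. Then for $u,c\ge0$,*

$$
\Pr\{\sup\xi\cdot\psi>u\}\le\frac{Q(u)}{1-Q(c)}\prod_j\Big(1+\frac{(u+c)L_j}{\sqrt{2\pi}}\Big).
$$

*Proof.* It suffices to consider finitely many distinct vectors. Put $\eta_i=\xi\cdot\psi_i$, $C_{ij}=\psi_i\cdot\psi_j$ and $M=\max\eta_i$. The density of $M$ is $h(v)\gamma(v)$, where

$$
h(v)=\sum_i\Pr\{\eta_j-C_{ij}\eta_i\le(1-C_{ij})v\ \text{ for all } j\}.
$$

This function is non-decreasing. With $a=u+c$, Mourtada's theorem gives

$$
\prod_j\Big(1+\frac{aL_j}{\sqrt{2\pi}}\Big)\ge\mathbb E\,e^{aM-a^2/2}\ge\int_u^\infty h(v)\gamma(v-a)\,dv\ge\frac{1-Q(c)}{Q(u)}\Pr\{M>u\}.
$$

The last step is Chebyshev's inequality for the non-decreasing functions $h(v)$ and $\gamma(v-a)/\gamma(v)$, under the normal law conditioned on $v>u$. ∎

**Theorem 4.** *Consider any time series of span at most $T$ and any band of width $\Delta f$. Scan the admissible templates, and let $z\ge1$. For a fixed $\nu\ge1$,*

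$$
{\rm FAP}\le5\kappa\nu\,(T\Delta f+1)\sqrt z\,e^{-z}.\tag{14}
$$

*If $\nu$ is also scanned over $[1,\nu_{\max}]$, then*

$$
{\rm FAP}\le10\kappa\nu_{\max}(T\Delta f+1)\sqrt z\,\Big(1+\sqrt{\frac{\kappa Sz}{4\pi}}\Big)e^{-z}.\tag{15}
$$

*Proof.* Consider the range $\nu_1/2\le\nu\le\nu_1$, with $\nu_1\ge1$. On it, $s$ runs over an interval of length $1/(2\nu_1)$. By (9) we may apply Lemma 2 with $U=\nu_1\Psi/2$. Using (10) and (4), we find that the admissible templates satisfy the hypothesis of Lemma 3 with

$$
L_1^2=\kappa\nu_1\Lambda(\Lambda+1),\qquad L_2^2=2\pi(2\pi+1)\kappa\nu_1,\qquad L_3^2=\kappa S/4.
$$

For a fixed $\nu=\nu_1$ the third side is absent.

Take $c=0$ and note that $u/\sqrt{2\pi}=\sqrt{z/\pi}$. Since $\kappa\nu_1z\ge1$,

$$
2Q(u)\le\frac{e^{-z}}{\sqrt{\pi z}},\qquad
1+L_1\sqrt{\frac z\pi}\le\sqrt{\pi\kappa\nu_1z}\,(T\Delta f+1),\qquad
1+L_2\sqrt{\frac z\pi}\le5\sqrt{\kappa\nu_1z}.
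$$

Their product gives (14). For (15), include the third factor and sum over the values $\nu_1=2^{-j}\nu_{\max}\ge1$, whose total is less than $2\nu_{\max}$. ∎

The price of this generality is moderate. Take $\kappa=1$, large $\nu$, a wide band and $T_{\rm eff}=T$. Then (14) is about ten times (1). For $N=1000$ equal weights and $z=16$, the limit (15) is about 60 times the two-term formula of B13. This raises the threshold $z$ by about 4.

The same lemmas give an asymptotically sharp result for Gaussian kernel smoothing, where the tube constants are normally computed for each design (Sun & Loader 1994).

**Corollary.** *Let the design points $\theta_i$ and the scanned position $\theta$ lie in a box with sides $\ell_j$. Let $\psi_i(\theta)\propto\sqrt{w_i}\exp(-|\theta-\theta_i|^2/2\sigma^2)$ be normalized to unit length. For every design, all weights and $u,c\geq0$,*

$$
\Pr\{\sup\xi\cdot\psi>u\}\le\frac{Q(u)}{1-Q(c)}\prod_j\Big(1+\frac{(u+c)\ell_j}{2\sqrt\pi\,\sigma}\Big).
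$$

*Proof.* Take $U=\frac14\ln\sum_iw_i\exp[(2\theta\cdot\theta_i-|\theta_i|^2)/\sigma^2]$. Then $\|d\psi\|^2=d^2U$ (cf. Edelman & Kostlan 1995). The gradient $\nabla U$ is a weighted mean of the points $\theta_i/2\sigma^2$, so $g_j=\ell_j/2\sigma^2$. Apply Lemmas 2 and 3. ∎

With $c=\sqrt u$ and $u\to\infty$, this limit is equivalent to the leading Rice term for continuous white noise smoothed by the same kernel.

## 6 Examples of unfavourable sampling

In this section the base model is empty or is a free constant. In the latter case we take $\kappa>1$ and put $\rho=\sum\sqrt{w_ip_i}$. Then $k=1/(1-\rho^2)$, and differentiation gives

$$
G=kG^0-k^2\,d\rho^2.\tag{16}
$$

It is convenient to allow continuous distributions of the times. They are weak limits of finite time series with equal weights. The quantities $G$, $k$ and $T_{\rm eff}$ converge under such approximation, so by Fatou's lemma our lower limits carry over to finite data.

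### 6.1 Two observing sessions: the limit (2) is sharp

Distribute the times uniformly over two intervals of length $\delta T$ at the ends of the span. Keep $\nu$ and $\Delta f$ fixed, and move the band to high frequencies. By the Riemann–Lebesgue lemma, uniformly in the band and in phase,

$$G^0\to q_0\,\mathbb E\,(t\,d\omega+d\lambda)^2,\qquad d\rho\to0,$$

where the mean is over the times. For a free constant, also $k\to k_*$.

Hence $A_2\to q_0T_{\rm eff}\Delta f$ for a known baseline. For a free constant and any $\kappa>k_*$, we get $A_2\to k_*q_0T_{\rm eff}\Delta f$. As $\delta\to0$, we have $T_{\rm eff}\to\sqrt\pi\,T$.

So for every $\nu$ the limit of Theorem 2(a) is attained within the factor $1+1/(2T\Delta f)$, with $\kappa\downarrow k_*$ if the mean is fitted.

### 6.2 One intensive run: the effective length is not safe

Put the weight $1-\epsilon$ at $t=0$, and spread the weight $\epsilon$ uniformly over $[-T/2,T/2]$. Then $T_{\rm eff}=T\sqrt{\pi\epsilon/3}$. Fix a band with $f\ge2/T$, and let $\nu\to\infty$.

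For almost every $(f,\lambda)$, no pulse is centred at $0$ or $\pm T/2$, and the span contains $n\ge2$ pulse centres $t^{(j)}$. The heavy point is then exponentially suppressed. Laplace's method gives

$$
\frac{G^0}\nu\to\frac1{2n}\sum_{j=1}^n\big(t^{(j)}d\omega+d\lambda\big)^2,\qquad \rho=O(\nu^{-1/4}),\qquad d\rho=O(\nu^{1/4}).
$$

By (16), $G/\nu$ has the same limit, which is positive definite and independent of $\epsilon$. Fatou's lemma gives $\liminf A_2/\nu\ge C>0$, with $C$ independent of $\epsilon$.

On the other hand, $qW/\nu\to\frac12T\Delta f\sqrt{\pi\epsilon/3}$. The ratio $A_2/(qW)$ is therefore unbounded over all time series and $\nu$. The closed coefficient can err on the unsafe side when most of the weight comes from one short run.

### 6.3 Pulses with a flat baseline: no limit exists

Replace the von Mises function by a continuous periodic $g\geq0$ that vanishes on $[-\delta,0]$ and is positive on $(0,\delta]$. The depth profile of a trapezoidal transit is an example. We may take $\delta$ as small as we wish.

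At a fixed frequency, place $n$ observations at the phases $-i\delta/n$, $i=1,\dots,n$. Give them weights proportional to $B^i$, or equivalently take $B^i$ repeated measurements of equal weight.

At $\lambda=(j+1)\delta/n$, where $j<n$, exactly the observations $i\le j$ lie inside the pulse. As $B\to\infty$, this normalized template tends to the $j$th coordinate vector, while the normalized constant tends to the $n$th. These $n-1$ templates thus become admissible, and their values of $\eta$ become independent. Hence

$$\liminf_{B\to\infty}{\rm FAP}\ge1-(1-Q(u))^{n-1}.$$

This is arbitrarily close to one at any fixed level. For such shapes, no non-trivial limit independent of the sampling exists, even at a known frequency.

## 7 Conclusions

We have determined the worst sampling for the von Mises periodogram of a fixed shape. For a known baseline and a given span, the Rice coefficient is largest under uniform phase coverage, up to an end correction. Gaps and unequal weights can make the standard coefficient unsafe, because they change the times that carry the effective weight. Replacing $T_{\rm eff}$ by $\sqrt\pi\,T$ removes this danger, and no smaller constant does. A fitted base model enters through the inflation factor $\kappa$.

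For a free shape we have obtained a limit on the coefficient that is independent of the number of observations. We have also obtained explicit limits on the FAP at all levels $z\ge1$. They require no integration over the template family, so one threshold can serve a whole survey of differently sampled light curves.

Some questions remain open. We do not know whether the factor $\sqrt{S_*}$ in Theorem 3 is necessary, and the constants in Theorem 4 are not optimized. Our limits deteriorate for templates that are nearly degenerate with the base model. Unknown variances and correlated noise have not been treated.
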